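# On the average running time of branch and bound algorithms for the maximum clique problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Züge and Carmo proved that a branch and bound algorithm for the maximum clique problem, of the include-or-exclude type and spending polynomial time per call, has average running time $O(n^{(c_p+\varepsilon)\lg n})$ on $\mathcal G_{n,p}$. Here $0<p<1$ and $\varepsilon>0$ are fixed and $c_p=1/\lg(1/p)$. We give a short, self-contained proof. It rests on the observation that if $p^k\le 1/n$, then a set $S$ of vertices is a clique with probability at most $n^{k-|S|}$, and these bounds add up to at most $en^k$. The proof needs no auxiliary algorithm, no estimate of binomial coefficients and no maximization over clique sizes. Changing one inequality replaces $c_p$ by $c_p/2$, which is the best constant for this class of algorithms.

*Keywords:* Maximum clique, Random graphs, Branch and bound, Average case analysis

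## 1. Introduction

The maximum clique problem is $\mathcal{NP}$-hard, yet branch and bound algorithms solve it on fairly large random graphs. Züge and Carmo [10, Theorem 1] gave an explanation. For constant edge probability, every algorithm in the framework of [3] that spends polynomial time per call has quasi-polynomial average running time, whatever its rules for branching and bounding.

We prove their theorem, with the same hypotheses and conclusion, from two observations. Different leaves of the search tree carry different cliques. And once $\lceil\log_{1/p}n\rceil$ vertices of a set are fixed, each further vertex is adjacent to all of them with probability at most $1/n$. The binomial theorem then finishes the argument.

In Section 2, we review earlier work and compare its arguments with ours. In Section 3, we define the algorithms and prove the theorem, using no outside result. We then show how the same method gives the best constant in the exponent.

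### 1.1. Definitions and notation

We write $\lg$ for $\log_2$. Graphs are finite and simple, and $\Gamma_G(v)$ is the set of neighbors of a vertex $v$ in $G$. A *clique* is a set of pairwise adjacent vertices, not necessarily maximal. The set of all cliques of $G$, the empty one included, is $\mathcal C(G)$.

In the random graph $\mathcal G_{n,p}$ there are $n$ vertices, and each pair is an edge independently with probability $p$. For $0<p<1$ we put $c_p:=1/\lg(1/p)$, so that $c_p\lg n=\log_{1/p}n$.

## 2. Average case bounds for the maximum clique problem

Much of the earlier work concerns the equivalent problem of finding a maximum independent set. We translate it into the language of cliques.

Chvátal [4] obtained a bound of the form $n^{O(\log n)}$, valid for almost all graphs, for his order-driven algorithms. Pittel [7] treated the larger class of $f$-driven algorithms. For constant $p$, he showed that their trees have at most $n^{(1/2+\varepsilon)c_p\lg n}$ nodes with high probability. Wilf [9] analyzed backtracking through the expected number of cliques,

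$$\sum_{r=0}^{n}\binom nr p^{\binom r2}, \tag{1}$$

in the case $p=1/2$. Banderier, Hwang, Ravelomanana and Zacharovas [1] survey these results and give precise asymptotics for (1), for constant $p$, by analytic methods.

Züge and Carmo [10] allow arbitrary branching and bounding rules. They identify the leaves of the search tree of an auxiliary algorithm that never prunes, and compare every other algorithm with that one. They then estimate (1) by locating its largest term, using unimodality and the ratio of consecutive terms.

### 2.1. Remarks on the proofs

The usual elementary treatment of (1) bounds its largest term. Bourgeois, Catellier, Denat and Paschos [2, Lemma 1] do this with Stirling's formula and differentiation. Sakurai and Tokushige [8] also maximize by calculus, in their sharper estimate of the analogous sum for maximal cliques. The shortest version of this route that we know bounds $\binom nr$ by $n^r$, maximizes the resulting quadratic in the exponent, and multiplies by the number of terms.

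Fountoulakis, Friedrich and Hermelin [5, Section 3.2], working with sparse graphs, avoid maximization. They split the sum at a size beyond which its terms are negligible, and bound the number of smaller cliques by the number of smaller subsets. For constant $p$ this split occurs near $2\log_{1/p}n$, so the method gives $2c_p$ where the theorem requires $c_p$.

Our proof never forms the sum (1). It ignores all the edges of a clique except those of one complete bipartite subgraph. The exponent of $p$ then becomes linear in the size of the clique, and the sum over all vertex sets has a closed form. This replaces the whole estimate of (1), and it is the main simplification. We also argue directly on the pruned tree, which removes the auxiliary algorithm and the comparison with it.

The ingredients have precedents. The correspondence between leaves and cliques is in [10, Lemma 2]; we need only its injectivity. That $\log_{1/p}n$ vertices have about one common neighbor underlies the classical analysis of the greedy algorithm [6]. Summing a weight $x^{|S|}$ over all subsets is a standard device. We have not seen these ideas combined as below, and we claim only the proof as a contribution, not the order of growth.

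## 3. An average case analysis

We consider the following scheme from [3,10]. The set $Q$ is the clique under construction, $K$ is the set of candidates for extending it, and $C$ is the best clique found so far.

> **MaxClique**$(G,Q,K,C)$
>
> 1. If $K=\emptyset$, return $Q$ if $|Q|>|C|$, and return $C$ otherwise.
> 2. If $|Q|+\text{upper-bound}(G,K)\le |C|$, return $C$.
> 3. Choose a *pivot* $v\leftarrow f(G,Q,K)$ in $K$.
> 4. $C\leftarrow$ MaxClique$(G,\,Q\cup\{v\},\,K\cap\Gamma_G(v),\,C)$.
> 5. Return MaxClique$(G,\,Q,\,K-\{v\},\,C)$.

Here upper-bound$(G,K)$ is any upper bound on the size of a clique contained in $K$. Each choice of this function and of $f$ defines a *BB algorithm* $\mathcal A$, which starts with the call MaxClique$(G,\emptyset,V(G),\emptyset)$. Both functions may inspect the entire graph.

The calls form the *search tree* $T_{\mathcal A}(G)$, whose nodes are labeled by their pairs $(Q,K)$. A node is either a leaf or has two children, a left one from line 4 and a right one from line 5. The tree is finite, because $K$ loses a vertex at each step. The following properties are immediate from lines 4 and 5.

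- At every node, $Q$ is a clique and each vertex of $K$ is adjacent to every vertex of $Q$. In particular, $Q\cap K=\emptyset$.
- On the way down the tree, $Q$ can only grow and $Q\cup K$ can only shrink.

Let $|T_{\mathcal A}(G)|$ be the number of nodes, and let $t_{\mathcal A}(G)$ be the longest time taken by a single call, excluding its recursive calls. The running time is then at most $t_{\mathcal A}(G)\,|T_{\mathcal A}(G)|$. (In [10], the maximum defining $t_{\mathcal A}$ also ranges over all cliques $C$. This can only increase it, so our hypothesis below is implied by theirs.)

### 3.1. The main theorem

**Lemma 1.** *For every BB algorithm $\mathcal A$ and every graph $G$, we have $|T_{\mathcal A}(G)|<2|\mathcal C(G)|$.*

**Proof.** Take two different leaves, and let $(Q,K)$ be the node where their paths from the root separate, with pivot $v$. The clique of the leaf on the left contains $v$. The clique of the leaf on the right lies in $Q\cup(K-\{v\})$, so it does not contain $v$. Thus different leaves carry different cliques. A tree with $\ell$ leaves in which every other node has two children has $2\ell-1$ nodes. $\square$

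**Lemma 2.** *Let $n\ge1$ and $0<p<1$, and let $k\ge0$ be an integer with $p^k\le 1/n$. In $\mathcal G_{n,p}$ we have $\mathbb E[|\mathcal C|]\le en^k$.*

**Proof.** Every set $S$ of vertices satisfies

$$\mathbb P(S\text{ is a clique})\le n^{k-|S|}. \tag{2}$$

If $|S|\le k$, the right side is at least $1$. Otherwise, fix $k$ vertices of $S$. For $S$ to be a clique, each of its other $|S|-k$ vertices must be adjacent to all $k$ of them. These events are independent, and each has probability $p^k\le1/n$, which proves (2). Summing over all $S$ gives

$$\mathbb E[|\mathcal C|]\le n^k\sum_{S} n^{-|S|}=n^k\left(1+\frac1n\right)^n\le en^k. \qquad\square$$

**Theorem 1** (Züge and Carmo [10]). *Let $\mathcal A$ be a BB algorithm for which $t_{\mathcal A}(G)$ is bounded by a polynomial in $|V(G)|$, and let $0<p<1$ be a constant. For every $\varepsilon>0$, the average running time of $\mathcal A$ on $\mathcal G_{n,p}$ is $O(n^{(c_p+\varepsilon)\lg n})$.*

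**Proof.** Suppose that $t_{\mathcal A}(G)\le\alpha n^d$ for all graphs on $n$ vertices, and take $k=\lceil c_p\lg n\rceil$, so that $p^k\le1/n$. By Lemmas 1 and 2, the average running time is at most

$$\alpha n^d\cdot 2en^k\le 2e\alpha\, n^{d+1+c_p\lg n}.$$

Since $d+1\le\varepsilon\lg n$ for large $n$, the result follows. $\square$

### 3.2. The best constant in the exponent

The proof of Theorem 1 is complete, and nothing below is needed for it. We record that using all the edges of $S$ in (2) halves the exponent. The constant $c_p/2$ is the one already known from [1,7] for exhaustive search.

**Theorem 2.** *Under the hypotheses of Theorem 1, the average running time of $\mathcal A$ on $\mathcal G_{n,p}$ is $O(n^{(c_p/2+\varepsilon)\lg n})$ for every $\varepsilon>0$. For a BB algorithm that never prunes in line 2, the constant $c_p/2$ cannot be lowered.*

**Proof.** Let $n\ge2$ and $k=\lceil c_p\lg n\rceil\ge1$, and let $S$ be a set of $r$ vertices. The product $(r-k)(r-k-1)$ of two consecutive integers is nonnegative, which is to say that $r(r-1)\ge 2kr-k(k+1)$. Since $p\le n^{-1/k}$, we get

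$$\mathbb P(S\text{ is a clique})=p^{r(r-1)/2}\le n^{-r(r-1)/(2k)}\le n^{(k+1)/2-r}.$$

Summing as in Lemma 2 gives $\mathbb E[|\mathcal C|]\le en^{(k+1)/2}\le en^{1+(c_p/2)\lg n}$. The upper bound now follows as in Theorem 1.

Suppose next that $\mathcal A$ never prunes, as happens when upper-bound always returns $n+1$. Given a clique $S$, descend from the root, going left exactly when the pivot belongs to $S$. This preserves $Q\subseteq S\subseteq Q\cup K$ and ends at a leaf with $K=\emptyset$, where $Q=S$. Hence $|T_{\mathcal A}(G)|\ge|\mathcal C(G)|$.

Take $r=\lfloor c_p\lg n\rfloor$, with $n$ large enough that $1\le r\le n$. Then $p^r\ge1/n$, and so

$$\mathbb E[|T_{\mathcal A}|]\ge\binom nr p^{\binom r2}\ge\left(\frac nr\right)^r n^{-r/2}=n^{(c_p/2-o(1))\lg n}.$$

Each call takes at least one step, so this also bounds the average running time from below. $\square$

## 4. Conclusion

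The theorem of Züge and Carmo follows from an injection of leaves into cliques and from inequality (2). The injection holds for every graph and (2) does not involve the algorithm, so the dependence of the pivots on the random graph never has to be examined.

For constant $p$, Theorem 2 gives the best constant in the exponent that is valid for all BB algorithms with polynomial time per call. It does not decide how much a particular bounding rule can save. In particular, we do not address the goal posed in [10] of an algorithm whose average tree size on $\mathcal G_{n,1/2}$ is $O(n^{c\lg n})$ with $c<1/4$.
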